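# When Is the Coupled Nuclear Norm a Semidefinite Program?

Claude

*Autonomous unpublished manuscript*

## Abstract

The nuclear norm of one matrix is the value of a semidefinite program. We ask whether this remains true when several matrices must share factors, as in the coupled nuclear norms of Wimalawarne and Mamitsuka (2018). For real matrices with all dimensions at least three, we answer this for every coupling pattern. The unit ball has an exact semidefinite representation if and only if no connected group contains more than two matrices. Thus three coupled 3×3 matrices admit no such representation of any size, although known algorithms evaluate the norm in polynomial time for every fixed pattern. We also show that for every fixed pattern and ε > 0, the ball is approximated within a factor 1+ε using O(N) matrix inequalities of order at most N+1, where N is the sum of the mode dimensions. The implied constant is exponential in a power of 1/ε. In the non-representable cases above, these relaxations are asymptotically smaller than the moment–sum-of-squares relaxations of equal accuracy by an arbitrarily large power of N as ε decreases.

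## 1 Introduction

Coupled completion recovers several arrays that describe common entities, such as a user–item matrix and a user–tag matrix. Wimalawarne and Mamitsuka (2018) proposed to regularize such problems with atoms that have a common factor on the coupled mode. For two matrices the atoms are $(xy_1^\top, xy_2^\top)$ with unit vectors $x,y_1,y_2$. Their Frank–Wolfe method uses these atoms as search directions, and their excess risk analysis bounds the support function of the convex hull.

Much of the usefulness of the matrix nuclear norm comes from its semidefinite representation (Fazel et al., 2001), which lets it be combined with other constraints in a standard solver. It is natural to ask whether coupling preserves this property. Higher-order tensor norms are NP-hard even without coupling (Friedland and Lim, 2018). We therefore study matrices, where any loss must be caused by the coupling itself.

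We make two contributions. First, we classify the coupling patterns that have an exact representation when all dimensions are at least three. Second, we construct approximate representations whose size has a fixed polynomial degree in the dimension, whatever the accuracy.

## 2 Related Work

Other convex models for coupled data use trace norms of concatenations (Wimalawarne et al., 2018) or normalize all factors jointly (Gunasekar et al., 2015). The atoms studied here normalize each factor separately.

Scheiderer (2018) gave the first convex semialgebraic sets without semidefinite representations, including cones of nonnegative forms. Later examples include separable states (Fawzi, 2021), copositive cones (Bodirsky et al., 2022; Nishijima, 2026) and some hyperbolicity cones (OpenAI, 2026). Our Lemmas 2 and 3 are versions of the argument of Scheiderer and Fawzi, which rests on the factorization theorem of Gouveia et al. (2013). Their examples start from a space of polynomials that already contains a nonnegative polynomial that is not a sum of squares. We have only bilinear forms on three or four spheres, and our work is to produce such polynomials as limits of valid inequalities.

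The coupled spectral norm is a quadratic program with one constraint per mode. For a fixed number of modes, it can be compared with a rational threshold in polynomial time (Barvinok, 1993; Grigoriev and Pasechnik, 2005, Theorem 1.2). The ellipsoid method then evaluates the coupled nuclear norm to any accuracy (Grötschel et al., 1988). These algorithms do not provide a semidefinite description of the ball.

The usual descriptions are approximate. They are the basic relaxation, with constant-factor guarantees (Nesterov, 1998), and the moment hierarchy (Lasserre, 2001). For constraint satisfaction problems, this hierarchy is essentially optimal among relaxations of comparable size (Lee et al., 2015). We show that this fails for coupled nuclear norms. Our construction borrows three ideas: reducing covariance by a Gaussian observation (Eldan, 2020), rounding after reweighting (Barak et al., 2017), and replacing shared randomness by a short list (Newman, 1991).

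## 3 Coupled Nuclear Norms on a Graph

This section fixes the notation. A *coupling pattern* is a simple graph $G=(V,E)$ with no isolated vertices. Each vertex $v$ is a mode of dimension $n_v$, and each edge $uv$ carries a real $n_u\times n_v$ matrix. We write

$$k=|V|,\qquad N=\sum_v n_v,\qquad M=\prod_v S^{n_v-1}.$$

The *coupled nuclear ball* and its support function, the *coupled spectral norm*, are

$$B_G=\operatorname{conv}\{(x_ux_v^\top)_{uv\in E}:x\in M\},\qquad h(A)=\max_{x\in M}\sum_{uv\in E}x_u^\top A_{uv}x_v .$$

The coupled nuclear norm $\|\cdot\|_{\rm ccp}$ is the gauge of $B_G$. It need not be symmetric if $G$ has an odd cycle. Positive regularization weights only rescale the blocks, so we set them to one. Coupling $m$ matrices on a single mode corresponds to a star with $m$ edges.

An atom is affine in each $x_v$ separately, so the spheres in these definitions can be replaced by balls. This has three consequences.

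- The origin is interior to $B_G$.
- For every $x\in\mathbb R^N$,
$$\sum_{uv\in E} x_u^\top A_{uv}x_v\le h(A)\max_v\|x_v\|^2. \tag{1}$$
- Deleting edges or lowering dimensions replaces $B_G$ by a coordinate projection of it.

A set has a *semidefinite lift* if it is an affine image of $\{w:L(w)\succeq0\}$ for some affine symmetric matrix function $L$, with any finite size and any real coefficients. This property is preserved by projections, products and polars; see Scheiderer (2018).

## 4 Theoretical Analysis

We state the results in this section and prove them in the appendix.

**Theorem 1.** *Suppose that $n_v\ge3$ for all $v$. Then $B_G$ has a semidefinite lift if and only if every connected component of $G$ has at most two edges.*

The next theorem treats a single shared mode. It shows that the bound $n_v\ge 3$ cannot be lowered to $n_v\geq 2$.

**Theorem 2.** *Let $m$ matrices of sizes $n_0\times n_j$ be coupled on their first mode, with $n_1,\dots,n_m\ge3$. The ball has a semidefinite lift if and only if $m\le2$ or $n_0\le2$. For $m=2$, in all dimensions,*

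$$\|W_1,W_2\|_{\rm ccp}=\max_{0\le t\le1}\big\|[\sqrt t\,W_1,\ \sqrt{1-t}\,W_2]\big\|_* . \tag{2}$$

The negative statement extends to three or more tensors of any orders at least two that share exactly one mode, with all dimensions at least three. Indeed, fixing the index of each additional mode projects their ball onto the matrix ball.

Approximate lifts exist for every pattern.

**Theorem 3.** *For every $G$, all dimensions and $0<\varepsilon\le1$, there is a set $\widetilde B$ with*

$$B_G\subseteq\widetilde B\subseteq(1+\varepsilon)B_G$$

*that has a lift consisting of linear equations and at most $N\exp\big(C(3k/\varepsilon)^{k+3}\big)$ matrix inequalities of order at most $N+1$. Here $C$ is an absolute constant.*

To compare this with the moment hierarchy, consider linear functionals $\Lambda$ on polynomials of degree at most $2\ell$ in $x\in\mathbb R^N$. Require that $\Lambda(1)=1$, that $\Lambda$ is nonnegative on squares, and that it vanishes on multiples of each $\|x_v\|^2-1$. Let $R_\ell$ be the resulting set of tuples $(\Lambda(x_ux_v^\top))_{uv\in E}$. Its moment matrix has order $\Theta(N^\ell)$.

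**Corollary 1.** *Let $G$ have a component with at least three edges. For every $\ell\geq1$ there is $\varepsilon>0$ such that, for all dimensions $n_v\ge3$,*

$$R_\ell\not\subseteq(1+\varepsilon)B_G,$$

*whereas some relaxation with a lift of total matrix order $O_{G,\ell}(N^2)$ lies between $B_G$ and $(1+\varepsilon)B_G$.*

## 5 Conclusion

When all dimensions are at least three, exact semidefinite representability survives the coupling of two matrices and is lost with the third. For every fixed pattern and accuracy, a relaxation of quadratic total order remains available. We do not claim that its dependence on $\varepsilon$ is optimal or practical. That dependence, and a full classification when some dimensions are one or two, are left open.

# Appendix

## A Exact Lifts from Dual Norms

This section gives the two positive cases, which follow from standard tools. For a star,

$$h(A)=\max_{\|x\|\le1}\sum_j\|A_j^\top x\|.$$

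**Proposition 1.** *For two matrices coupled on one mode, the ball consists of the pairs $(W_1,W_2)$ for which there are $X,Y_1,Y_2$ with*

$$\begin{pmatrix}X&W_j\\W_j^\top&Y_j\end{pmatrix}\succeq0,\qquad \operatorname{tr}X=\operatorname{tr}Y_j=1\qquad(j=1,2).$$

*Moreover, (2) holds.*

*Proof.* The displayed set is convex and contains the atoms. For a point in it, put $c_j=\operatorname{tr}(A_jA_j^\top X)$. A Gram factorization and the Cauchy–Schwarz inequality give $\langle A_j,W_j\rangle\le\sqrt{c_j}$.

Minimize $\operatorname{tr}X'$ over $X'\succeq0$ subject to $\operatorname{tr}(A_jA_j^\top X')=c_j$ for $j=1,2$. The minimum is attained at an extreme point. With two linear constraints, the rank $r$ of an extreme point satisfies $r(r+1)/2\le2$ (Pataki, 1998). Hence there is $x$ with $\|x\|\le1$ and $\|A_j^\top x\|^2=c_j$. This gives $\langle A,W\rangle\le h(A)$ for every $A$, which proves the first claim.

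The same argument and the minimax theorem give

$$h(A)^2=\max_{X\succeq0,\ \operatorname{tr}X=1}\ \inf_{0<t<1}\Big(\frac{c_1}{t}+\frac{c_2}{1-t}\Big)=\inf_{0<t<1}\big\|[A_1/\sqrt t,\ A_2/\sqrt{1-t}]\big\|_2^2 .$$

Taking the supremum of $\langle A,W\rangle/h(A)$ over $A\neq0$ yields (2). □

**Proposition 2.** *Every star whose shared mode has dimension at most two has a semidefinite lift.*

*Proof.* By projection, we may assume $n_0=2$. The matrix $\Gamma(y)=\begin{pmatrix}0&y^\top\\y&0\end{pmatrix}$ has largest eigenvalue $\|y\|$. So the Kronecker sum of the matrices $\Gamma(A_j^\top x)$ has largest eigenvalue $\sum_j\|A_j^\top x\|$.

Put $x=(\cos\theta,\sin\theta)$. The condition $h(A)\le1$ becomes

$$I+De^{i\theta}+D^*e^{-i\theta}\succeq0\quad\text{for all }\theta,$$

where $D$ is a complex matrix depending linearly on $A$. By the matrix Fejér–Riesz theorem, this holds exactly when the left side equals $(E_0+E_1e^{i\theta})^*(E_0+E_1e^{i\theta})$ for some $E_0,E_1$. Equivalently,

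$$\begin{pmatrix}S&D\\D^*&I-S\end{pmatrix}\succeq0$$

for some Hermitian $S$. Thus the polar of the ball has a lift, and so does the ball. □

## B Optimization with an Approximate Lift

We prove Theorem 3 in two steps.

### B.1 Approximating the Factors

An ordinary net of the sphere has exponential size. Linearly many points suffice if the error is measured by the operator norm of its second moment.

**Lemma 1.** *For $0<\delta\le1$ there is a set $Z\subset\mathbb R^N$ with $|Z|\le Ne^{C/\delta}$ such that every unit vector $x$ has a probability distribution $\pi_x$ on $Z$ with*

$$\sum_{z\in Z}\pi_x(z)(x-z)(x-z)^\top\preceq\delta I .$$

*Proof.* Put $R=6/\sqrt\delta$ and $q=\lceil N\log(9R)\rceil$. Let $p\ge(2\pi)^{-1/2}e^{-(R+1)^2/2}$ be the probability that a standard normal variable lies in $[R,R+1]$. Draw $T=\lceil8q/p\rceil\le Ne^{C/\delta}$ independent standard Gaussian vectors $g_i$, and let $Z=\{g_i/R\}$.

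Fix a unit vector $x$. By the Chernoff bound, at least $q$ indices satisfy $\langle g_i,x\rangle\in[R,R+1]$, except with probability $e^{-q}$. Select the first $q$ of them.

Conditionally on all the values $\langle g_i,x\rangle$, the components of the selected vectors orthogonal to $x$ form a standard Gaussian $q\times(N-1)$ matrix. Its norm is at most $\sqrt q+\sqrt N+\sqrt{2q}\le4\sqrt q$, except with probability $e^{-q}$ (Davidson and Szarek, 2001). When both events hold, every unit vector $u$ satisfies

$$\Big(\frac1q\sum_{i\ \rm selected}\langle g_i/R-x,u\rangle^2\Big)^{1/2}\le\frac{1+4}{R}.$$

The sphere has a $1/R$-net of size at most $(3R)^N$, and $2e^{-q}(3R)^N<1$. So some draw works for all net points. For an arbitrary unit vector, use the uniform distribution on the vectors selected for its nearest net point. The bound becomes $6/R=\sqrt\delta$. □

### B.2 The Relaxation and Its Rounding

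*Proof of Theorem 3.* Put $J=\lceil2k/\varepsilon\rceil$ and $\delta=1/(6J^{k+2})$. Points of $M$ have norm $\sqrt k$. Apply Lemma 1 with $\delta/k$ and rescale. This gives a set $Z$ with $|Z|\le Ne^{Ck/\delta}$ for which the conclusion of the lemma holds for every $x\in M$.

For each $z\in Z$, introduce variables $\omega_z\in\mathbb R$, $\xi_z\in\mathbb R^N$ and a symmetric $N\times N$ matrix $X_z$, with blocks indexed by $V$. Impose

$$\begin{pmatrix}\omega_z&\xi_z^\top\\\xi_z&X_z\end{pmatrix}\succeq0,\qquad \operatorname{tr}(X_z)_{vv}=\omega_z\ \ (v\in V),\qquad \sum_z\omega_z=1,$$

$$\sum_z\big(X_z-\xi_zz^\top-z\xi_z^\top+\omega_zzz^\top\big)\preceq\delta I. \tag{3}$$

Let $\widetilde B$ be the set of tuples $W_{uv}=\sum_z(X_z)_{uv}$. The size is as claimed, since $J\le3k/\varepsilon$. For $x\in M$, the choice $(\omega_z,\xi_z,X_z)=\pi_x(z)(1,x,xx^\top)$ is feasible. Hence $B_G\subseteq\widetilde B$.

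For the other inclusion, fix a feasible point and $A$ with $h(A)=1$. Terms with $\omega_z=0$ vanish, so we discard them. Put

$$\mu_z=\xi_z/\omega_z,\qquad \Sigma_z=X_z/\omega_z-\mu_z\mu_z^\top\succeq0 .$$

Then $\|\mu_{z,v}\|^2+\operatorname{tr}(\Sigma_z)_{vv}=1$, and (3) implies $\sum_z\omega_z\Sigma_z\preceq\delta I$.

Divide $[0,1]^k$ into $J^k$ cubes of side $1/J$. Group the indices $z$ by the cube containing $(\operatorname{tr}(\Sigma_z)_{vv})_{v\in V}$. For a group $\Gamma$, let $\omega_\Gamma$ be its total weight and $\Sigma_\Gamma$ the weighted average of its matrices $\Sigma_z$. Then $\|\Sigma_\Gamma\|_2\le\delta/\omega_\Gamma$.

Choose $z$ with probability $\omega_z$, and draw $x\sim\mathcal N(\mu_z,\Sigma_\Gamma)$, where $\Gamma$ is the group of $z$. Averaging within groups preserves the total second moment, so $\mathbb E\,xx^\top=\sum_zX_z$. Given $z$, the mean of $\|x_v\|^2$ is at most $1+1/J$. Its variance is

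$$4\mu_{z,v}^\top(\Sigma_\Gamma)_{vv}\mu_{z,v}+2\operatorname{tr}\big((\Sigma_\Gamma)_{vv}^2\big)\le6\|\Sigma_\Gamma\|_2 .$$

Therefore

$$\mathbb E(\|x_v\|^2-1)_+\le\frac1J+\sum_\Gamma\sqrt{6\delta\,\omega_\Gamma}\le\frac1J+\sqrt{6\delta J^k}=\frac2J .$$

By (1), $\langle A,W\rangle\le\mathbb E\max_v\|x_v\|^2\le1+2k/J\le1+\varepsilon$. Since $A$ was arbitrary, $W\in(1+\varepsilon)B_G$. □

## C Proofs of Non-Representability

We first derive a necessary condition for a lift. We then show that it fails for each of the three connected graphs with three edges: the path, the triangle and the star.

Throughout, $\mathcal P$ denotes the set of functions of the form $c-\sum_{uv\in E}x_u^\top A_{uv}x_v$ that are nonnegative on $M$.

### C.1 Reduction to Sums of Squares

We use two facts of semialgebraic geometry (Bochnak et al., 1998). A surjective semialgebraic map has a semialgebraic section, and a semialgebraic function on $M$ is real analytic on a dense open set.

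**Lemma 2.** *Suppose that $B_G$ has a semidefinite lift. Every point of $M$ has a neighborhood, and analytic functions $g_1=1,g_2,\dots,g_r$ on it, such that each $f\in\mathcal P$ is there a sum of $r$ squares of elements of $\operatorname{span}(g_i)$.*

*Proof.* Let $B_G$ be the image of $\{w:L(w)\succeq0\}$. After restricting to the affine hull of this set and removing the common kernel, we may assume that $L$ is positive definite somewhere. Choose semialgebraically a feasible $w(x)$ above the atom of each $x\in M$.

By semidefinite duality, each $f\in\mathcal P$ has $c_f\ge0$ and $Y_f\succeq0$ with

$$f(x)=c_f+\operatorname{tr}\big(Y_fL(w(x))\big)=c_f+\big\|Y_f^{1/2}L(w(x))^{1/2}\big\|_F^2 .$$

Take for $g_2,\dots,g_r$ the entries of $L(w(x))^{1/2}$. They are analytic near some point of $M$. The group $\prod_vO(n_v)$ preserves $\mathcal P$ and is transitive on $M$, so the conclusion holds near every point. □

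**Lemma 3.** *Suppose that $B_G$ has a semidefinite lift. Let $\Psi$ be an analytic map from a neighborhood of the origin in $\mathbb R\times\mathbb R^d$ to $M$, and let $f_\epsilon\in\mathcal P$ for small $\epsilon>0$. If the limit*

$$F(u)=\lim_{\epsilon\downarrow0}f_\epsilon\big(\Psi(\epsilon,\epsilon u)\big)$$

*exists and is finite for all $u\in\mathbb R^d$, then $F$ is a sum of squares of polynomials.*

*Proof.* Apply Lemma 2 at $\Psi(0,0)$, and put $\tilde g_i(\epsilon,u)=g_i(\Psi(\epsilon,\epsilon u))$. For each $u$, this is a convergent power series in $\epsilon$. Its coefficients are polynomials in $u$.

Let $q\ge1$ be maximal such that some minor

$$D(\epsilon;u_1,\dots,u_q)=\det\big(\tilde g_i(\epsilon,u_j)\big)_{i\in I,\ j\le q},\qquad |I|=q,$$

is a nonzero series. Fix such an $I$, and choose the points $u_j$ to minimize the order of vanishing of $D$ at $\epsilon=0$. Let $\ell_j(\epsilon,u)$ be this minor with $u_j$ replaced by $u$, divided by the original minor.

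By minimality of the order, $\ell_j(\epsilon,u)$ converges as $\epsilon\to0$ to a polynomial $\ell_j(u)$. By maximality of $q$ and Cramer's rule,

$$\tilde g_i(\epsilon,u)=\sum_j\tilde g_i(\epsilon,u_j)\,\ell_j(\epsilon,u)$$

for every $i$, every $u$ and all sufficiently small $\epsilon>0$. Consequently,

$$f_\epsilon(\Psi(\epsilon,\epsilon u))=\sum_{a=1}^r\Big(\sum_jc_{aj}(\epsilon)\,\ell_j(\epsilon,u)\Big)^2,\qquad \sum_ac_{aj}(\epsilon)^2=f_\epsilon(\Psi(\epsilon,\epsilon u_j)),$$

where the $c_{aj}(\epsilon)$ do not depend on $u$. The second identity shows that they are bounded. Passing to a convergent subsequence proves the lemma. □

### C.2 Control of Paths and Triangles

**Proposition 3.** *Let $G$ be the three-edge path or the triangle, and let $n_v=1+d_v$, where $d_v\le2$ is the degree of $v$. Then $B_G$ has no semidefinite lift.*

*Proof.* Number the edges $1,2,3$. Write the coordinates of $x_v$ as $a_v$ and $b_{ve}/\sqrt{d_v}$, for the edges $e$ containing $v$. Then $M$ is defined by $a_v^2+d_v^{-1}\sum_{e\ni v}b_{ve}^2=1$. On $M$,

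$$\rho^2:=\sum_{e=uv}\big[(a_u-a_v)^2+(b_{ue}-b_{ve})^2\big]=6-2\sum_{e=uv}(a_ua_v+b_{ue}b_{ve}),$$

so $\rho^2\in\mathcal P$. For $s\in\mathbb R^3$, define

$$\varphi(s)=s_1s_2+s_2s_3+s_3s_1+\tfrac5{12}\|s\|^2,$$

$$\tau_v(s)=\frac1{d_v}\sum_{e\ni v}s_e^2,\qquad \nu(s)=\Big(\sum_{uv\in E}(\tau_u(s)-\tau_v(s))^2\Big)^{1/2}.$$

For both graphs, $\nu(s)=0$ exactly when $s_1^2=s_2^2=s_3^2$, and there $\varphi(s)\ge s_1^2/4$. Both $\varphi$ and $\nu$ are continuous and homogeneous of degree two. By compactness, $\varphi\ge-C_0\nu$ for some constant $C_0$.

Any two edges $e,e'$, equal or not, contain adjacent vertices $u\in e$ and $v\in e'$. Replace each monomial $s_es_{e'}$ of $\varphi$ by such a product $b_{ue}b_{ve'}$. This gives a function $H$ of the form $\sum_{uv\in E}x_u^\top A_{uv}x_v$.

*A valid family.* Given $x\in M$, set $s_e=b_{ue}$ for one fixed endpoint $u$ of each edge $e$. All coordinates are bounded, so

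$$H=\varphi(s)+O(\rho),\qquad \tau_v(s)=1-a_v^2+O(\rho).$$

The second estimate gives $\nu(s)=O(\rho)$. Hence $H\ge-C_1\rho$ on $M$ for some constant $C_1$. Completing the square shows that

$$f_\epsilon=\epsilon^{-4}\rho^2+\epsilon^{-2}H+C_1^2/4\ \in\mathcal P .$$

*The limit.* Define $\Psi(\epsilon,s)$ by $b_{ve}=s_e$ and $a_v=\sqrt{1-\tau_v(s)}$. At the point $\Psi(\epsilon,\epsilon s)$ we have

$$a_u-a_v=-\tfrac12\epsilon^2\big(\tau_u(s)-\tau_v(s)\big)+O(\epsilon^4).$$

The limit in Lemma 3 is therefore

$$F(s)=\tfrac14\nu(s)^2+\varphi(s)+C_1^2/4 .$$

Suppose that $F=\sum_i(q_i+l_i+c_i)^2$, with quadratic forms $q_i$, linear forms $l_i$ and constants $c_i$. The quartic part shows that every $q_i$ vanishes on $\{\pm1\}^3$. So $q_i$ is diagonal and has trace zero. The quadratic part gives

$$\varphi=\sum_i(l_i^2+2c_iq_i).$$

Apply the linear functional with $s_e^2\mapsto1$ and $s_es_{e'}\mapsto-\frac12$ for $e\ne e'$. Its matrix is positive semidefinite, so it is nonnegative on each $l_i^2$. It vanishes on each $q_i$. But its value on $\varphi$ is $-\frac32+\frac54<0$. Thus $F$ is not a sum of squares, and Lemma 3 excludes a lift. □

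### C.3 Control of Stars

For the star, the preceding construction would require a shared mode of dimension four. Dimension three needs a different family.

**Proposition 4.** *The ball of three $3\times3$ matrices coupled on one mode has no semidefinite lift.*

*Proof.* Write the shared factor as $x=(x_0,x_1,x_2)\in S^2$. For parameters $(\kappa,p,b,c)$ near $(\frac14,\frac54,\frac13,-\frac1{12})$, define

$$P=x_0^2+(1+p)x_1^2+(1+pb+c)x_2^2,$$

$$r_\pm=\tfrac12\big(P\pm2\sqrt\kappa\,x_0x_1\big)^{1/2},\qquad w=\big(x_0^2+(1-b)x_2^2\big)^{1/2}.$$

The forms defining $r_\pm$ are positive definite. Hence there are $3\times3$ matrices $A_1,A_2,A_3$, analytic in the parameters, with

$$\|A_1^\top x\|=r_+,\qquad\|A_2^\top x\|=r_-,\qquad\|A_3^\top x\|=w .$$

*A polynomial identity.* Put $t=1-w\in[0,1]$. Direct multiplication gives

$$\Pi:=(1+t)^4-P(1+t)^2+\kappa x_0^2x_1^2=(2-w-r_+-r_-)\,\Theta, \tag{4}$$

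where

$$\Theta=(1+t+r_++r_-)\big((1+t)^2-(r_+-r_-)^2\big).$$

We have $\Theta>0$, because $(r_+-r_-)^2\le|r_+^2-r_-^2|\le\sqrt\kappa/2<1$. Also, $\Theta=2$ at $x=(1,0,0)$.

Let $\sigma=1-w^2=2t-t^2$. On the sphere,

$$x_1^2=\sigma-bx_2^2,\qquad x_0^2=1-\sigma-(1-b)x_2^2,\qquad P=1+p\sigma+cx_2^2 .$$

Substituting these expressions, we obtain

$$\Pi=t\,U_0(t)+x_2^2\,U_1(t)+\kappa b(1-b)\,x_2^4,$$

with

$$U_0(t)=(2+t)(1+t)^2+(2-t)\big[\kappa(1-t)^2-p(1+t)^2\big],$$

$$U_1(t)=-c(1+t)^2-\kappa\big[b+(1-2b)(2t-t^2)\big].$$

At the base parameters, $U_0=t^2(5+2t)$, $U_1=t^2/6$ and $\kappa b(1-b)=1/18$.

*A valid family.* We choose the parameters so that

$$U_0(\epsilon^4)=U_0'(\epsilon^4)=0,\qquad U_1(\epsilon^4)=0,\qquad U_1'(\epsilon^4)=-\epsilon^2 .$$

The first two equations are linear in $(\kappa,p)$, with determinant $-16$ at $\epsilon=0$. Given $\kappa$, the last two are linear in $(c,b)$, with determinant $-6\kappa$ at $\epsilon=0$. So the solution is analytic in $\epsilon$, and it equals the base point at $\epsilon=0$. With this choice,

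$$\Pi=t(t-\epsilon^4)^2\lambda(t)-\epsilon^2(t-\epsilon^4)x_2^2+\alpha x_2^4+\beta(t-\epsilon^4)^2x_2^2. \tag{5}$$

As $\epsilon\to0$, we have $\alpha\to\frac1{18}$, $\beta\to\frac16$ and $\lambda(t)\to5+2t$ uniformly on $[0,1]$.

Take $\epsilon$ small. If $t\le\epsilon^4$, every term of (5) is nonnegative. If $t>\epsilon^4$, the first three terms form a quadratic in $x_2^2$ with discriminant

$$(t-\epsilon^4)^2\big(\epsilon^4-4\alpha\lambda(t)\,t\big).$$

This is negative, since $4\cdot\frac1{18}\cdot5>1$. Thus $\Pi\ge0$ on the whole sphere. By (4), $h(A)\le2$, and so

$$f_\epsilon=2\epsilon^{-12}\Big(2-\sum_{j=1}^3x^\top A_jy_j\Big)\in\mathcal P .$$

*The limit.* Define $\Psi(\epsilon,s_1,s_2)$ by

$$x_1=\sqrt2\,\epsilon s_1,\qquad x_2=\epsilon^2s_2,\qquad x_0=\sqrt{1-x_1^2-x_2^2},\qquad y_j=\frac{A_j^\top x}{\|A_j^\top x\|}.$$

This map is analytic near the origin, because $A_j^\top x\neq0$ at $x=(1,0,0)$. At $s=\epsilon u$ we have $t=\epsilon^4u_1^2+O(\epsilon^6)$, $x_2=\epsilon^3u_2$ and $\Theta\to2$. By (4) and (5), the limit in Lemma 3 is

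$$F(u)=5u_1^2(u_1^2-1)^2+(1-u_1^2)u_2^2+\tfrac1{18}u_2^4 .$$

Suppose that $F$ is a sum of squares. Give $u_1$ weight two and $u_2$ weight three. Then $F$ has weighted degree twelve, so each polynomial being squared has weighted degree at most six. It has the form

$$a_i(u_1)+l_i(u_1)u_2+\gamma_iu_2^2,\qquad \deg a_i\le3,\quad\deg l_i\le1 .$$

Setting $u_2=0$ shows that every $a_i$ vanishes at $0$ and $\pm1$. Comparing the coefficients of $u_2^2$ gives

$$\sum_i\big(l_i(u_1)^2+2\gamma_ia_i(u_1)\big)=1-u_1^2 .$$

At $u_1=\pm1$, this forces $l_i(\pm1)=0$, and hence $l_i=0$. At $u_1=0$, it then reads $0=1$. So $F$ is not a sum of squares, and Lemma 3 excludes a lift. □

### C.4 Final Proofs

*Proof of Theorem 1.* The ball $B_G$ is the product of the balls of the components. A component with two edges has a lift by Proposition 1. A component with one edge is a projection of that case.

A connected graph with at least three edges contains a three-edge path, a triangle or a three-edge star. Since $n_v\ge3$, the ball $B_G$ then projects onto one of the balls of Propositions 3 and 4. It therefore has no lift. □

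*Proof of Theorem 2.* Propositions 1 and 2 give the lifts and formula (2). If $m\ge3$ and $n_0\ge3$, Theorem 1 excludes a lift. □

*Proof of Corollary 1.* First let all dimensions equal three. The set $R_\ell$ has a semidefinite lift and contains $B_G$. By Theorem 1, the inclusion is strict. Hence there are $\varepsilon\in(0,1]$, a tuple $A$ with $h(A)=1$, and $W\in R_\ell$ with $\langle A,W\rangle>1+\varepsilon$.

In larger dimensions, pad $A$ with zeros, which leaves $h(A)$ unchanged. Extend the functional defining $W$ by setting the new variables to zero. It remains feasible and has the same value on $A$. So the same $\varepsilon$ works in all dimensions $n_v\ge3$. Theorem 3, applied with this $\varepsilon$, gives the relaxation of total order $O_{G,\ell}(N^2)$. □
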